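# An averaging proof of convergence for regularized adaptive steplength stochastic approximation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the regularized stochastic approximation scheme of Yousefian, Nedić, and Shanbhag (2011) for monotone stochastic variational inequalities. Their main result is that, under a recursive steplength rule, the iterates converge in mean square to the least-norm solution. It rests on an almost-sure convergence theorem for prescribed steplengths, which is proved by tracking the exact solutions of the regularized problems. We give short, self-contained proofs of both results without using those solutions. The key observation is that the only troublesome term in the distance estimate is affine in the iterate. It therefore suffices to control a running average of the iterates, and monotonicity does this directly. The argument needs fewer hypotheses than the original. It also gives almost-sure convergence under the recursive rule, which the original paper left open.

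## 1 Introduction

Let $X\subseteq\mathbb R^n$ be closed and convex, and let $F(x)\triangleq\mathsf E[f(x,\xi)]$ be monotone on $X$, meaning that $(F(x)-F(y))^T(x-y)\ge0$ for $x,y\in X$. The problem $\mathrm{VI}(X,F)$ asks for an $x\in X$ with $F(x)^T(y-x)\ge0$ for every $y\in X$. We write $\mathrm{SOL}(X,F)$ for its solution set and $x^*$ for the solution of least norm.

Iterative regularization approaches $x^*$ by taking one projection step for each mapping $F+\eta_k\mathbf I$, where $\eta_k\to0$ (Bakushinskii and Polyak 1974). A stochastic version was analyzed by Koshal, Nedić, and Shanbhag (2010). Yousefian, Nedić, and Shanbhag (2011), hereafter YNS, weakened the conditions for its almost-sure convergence (their Proposition 1). They then derived steplengths that minimize an error bound (their Proposition 2). Their main theorem is the convergence of the resulting scheme (their Proposition 4).

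Two methods of proof are in use for such schemes. The first, followed by YNS and recently by Tatarenko and Hacker (2026), tracks the solutions $y_k$ of $\mathrm{VI}(X,F+\eta_k\mathbf I)$. One must show that these points exist, are bounded, converge to $x^*$, and move slowly, and then absorb their motion into the error recursion. The second estimates differences of consecutive iterates to show that a residual vanishes; see Kim and Alacaoglu (2026). It gives rates for explicit schedules, but uses the regularity of consecutive steplengths, which the YNS rule defines only through cubic equations.

The proof below uses neither regularized solutions nor differences of iterates. It expands the squared distance to a fixed point twice, and applies the same scalar lemma each time.

Several ingredients are borrowed. Comparison with a noise-free trajectory is used by Sohrabi et al. (2026), Kim and Alacaoglu (2026), and Garrido, Pérez-Aros, and Staudigl (2026). Testing averages against the inequality of Minty (1962) is the ergodic argument of Bruck (1977), and Kaushik and Yousefian (2021) analyze averages of iteratively regularized iterates. Inequality (9) below is familiar from the study of Halpern's iteration (Wittmann 1992, Xu 2002). What appears to be new is the use of an average whose weights cancel the affine term in (9), so that the ergodic argument proves convergence of the iterates themselves.

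Section 2.1 treats prescribed steplengths, Section 2.2 describes the recursive rule, and Section 2.3 proves the main theorem. We use without proof only elementary properties of projections and the convergence of nonnegative supermartingales.

## 2 Analysis of the regularized recursive steplength scheme

### 2.1 The scheme with prescribed steplengths

Given positive deterministic sequences $\{\gamma_k\}$ and $\{\eta_k\}$, the scheme is

$$x_{k+1}=\Pi_X\big(x_k-\gamma_k(F(x_k)+\eta_kx_k+w_k)\big),\qquad w_k=f(x_k,\xi_k)-F(x_k),\tag{1}$$

where $x_0\in X$ and $\mathsf E[\|x_0\|^2]<\infty$. Let $\mathscr F_k$ be generated by $x_0,\xi_0,\dots,\xi_{k-1}$. As usual, the samples are unbiased: $\mathsf E[w_k\mid\mathscr F_k]=0$. We write

$$\alpha_k\triangleq\gamma_k\eta_k,\qquad \sigma_k^2\triangleq\mathsf E[\|w_k\|^2\mid\mathscr F_k],\qquad s^+\triangleq\max\{s,0\}.$$

**Assumption 1** The mapping $F$ is monotone and Lipschitz with constant $L>0$ on the closed convex set $X$, and $\mathrm{SOL}(X,F)\ne\emptyset$.

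**Assumption 2**

(a) For some $K\ge1$, we have $\gamma_k(\eta_k+L)^2\le\eta_k$ for all $k\ge K$.

(b) $\eta_k\to0$ and $\sum_k\alpha_k=\infty$.

(c) $(\eta_k-\eta_{k-1})^+=o(\alpha_k)$.

**Assumption 3** There is a $\nu>0$ such that $\sigma_k^2\le\nu^2$ almost surely for every $k$.

Assumption 2(c) is automatic if $\{\eta_k\}$ is eventually nonincreasing. Parts (a) and (b) give $\alpha_k\le1$ and $\gamma_k\le\eta_k/L^2\to0$ for $k\ge K$.

We recall Minty's characterization of solutions. For $x\in X$,

$$x\in\mathrm{SOL}(X,F)\iff F(y)^T(x-y)\le0\quad\text{for all }y\in X.\tag{2}$$

The forward implication follows from monotonicity. For the converse, replace $y$ by $x+t(y-x)$, divide by $t$, and let $t\downarrow0$. By (2), the solution set is closed and convex. Thus $x^*$, the projection of the origin onto it, is well defined and satisfies

$$(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in\mathrm{SOL}(X,F).\tag{3}$$

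The next lemma is standard (Xu 2002, Robbins and Siegmund 1971), and we include its proof.

**Lemma 1** Let $\alpha_k\in[0,1]$ for $k\ge K$, with $\sum_k\alpha_k=\infty$.

(a) If real numbers $s_k$ satisfy $s_{k+1}\le(1-\alpha_k)s_k+o(\alpha_k)$, then $\limsup_k s_k\le0$.

(b) Let $v_k,\beta_k$ be finite, nonnegative and $\mathscr F_k$-measurable. If $\mathsf E[v_{k+1}\mid\mathscr F_k]\le(1-\alpha_k)v_k+\beta_k$ for $k\ge K$ and $\sum_k\beta_k<\infty$ almost surely, then $v_k\to0$ almost surely.

*Proof.* (a) For any $\varepsilon>0$, we eventually have $s_{k+1}-\varepsilon\le(1-\alpha_k)(s_k-\varepsilon)$. Every tail product of the factors $1-\alpha_k$ is zero, so $\limsup_k s_k\le\varepsilon$.

(b) Put $Y_k=v_k+\sum_{j=K}^{k-1}\alpha_jv_j$ and $B_k=v_K+\sum_{j=K}^{k-1}\beta_j$. Note that $B_{k+1}$ is $\mathscr F_k$-measurable and at least $B_k$. Hence, for each integer $N\ge1$, the process $(Y_k+N-B_k)\mathbf 1_{\{B_k\le N\}}$ is a nonnegative supermartingale starting at a value at most $N$, and so it converges. Since $B_k$ has a finite limit and $N$ is arbitrary, $Y_k$ has a finite limit almost surely. Therefore $\sum_k\alpha_kv_k<\infty$ and $v_k$ converges. Its limit is zero because $\sum_k\alpha_k=\infty$. □

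Define $H_k(x)\triangleq x-\gamma_k(F(x)+\eta_kx)$ and $q_k(t)\triangleq1-2\eta_kt+(\eta_k+L)^2t^2\ge0$. Expanding the square and using Assumptions 1 and 2(a), we get, for $x,y\in X$ and $k\ge K$,

$$\|H_k(x)-H_k(y)\|^2\le q_k(\gamma_k)\|x-y\|^2\le(1-\alpha_k)\|x-y\|^2.\tag{4}$$

The following lemma contains the main idea.

**Lemma 2** Let Assumptions 1 and 2 hold. Set $u_K=x^*$ and $u_{k+1}=\Pi_X(H_k(u_k))$ for $k\ge K$. Then $u_k\to x^*$.

*Proof.* We have $x^*=\Pi_X(x^*-\gamma_kF(x^*))=\Pi_X(H_k(x^*)+\alpha_kx^*)$. Since $\Pi_X$ is nonexpansive,

$$\|u_{k+1}-x^*\|\le\|H_k(u_k)-H_k(x^*)-\alpha_kx^*\|.\tag{5}$$

By (4), the right side is at most $(1-\alpha_k/2)\|u_k-x^*\|+\alpha_k\|x^*\|$, so $\|u_k-x^*\|\le2\|x^*\|$ by induction. Thus $u_k$ and $F(u_k)$ are bounded, as are the averages $m_k\in X$ defined by

$$m_K=u_K,\qquad m_{k+1}=(1-\alpha_k)m_k+\alpha_ku_k.\tag{6}$$

*Step 1: the averages accumulate only at solutions.* Fix $y\in X$. We expand $\|H_k(u_k)-y\|^2$, use monotonicity, and note that $\gamma_k\eta_k+\gamma_k^2=o(\gamma_k)$. This gives

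$$\|u_{k+1}-y\|^2\le\|u_k-y\|^2-2\gamma_kF(y)^T(u_k-y)+o(\gamma_k).$$

By Assumption 2(b) and (c), $\eta_k\le(1-\alpha_k)\eta_{k-1}+o(\alpha_k)$. Multiplying the last display by $\eta_k$ therefore yields

$$\eta_k\|u_{k+1}-y\|^2\le(1-\alpha_k)\eta_{k-1}\|u_k-y\|^2-2\alpha_kF(y)^T(u_k-y)+o(\alpha_k).\tag{7}$$

Add $2F(y)^T(m_{k+1}-y)$ to both sides. By (6), the term affine in $u_k$ cancels, and Lemma 1(a) applies to

$$s_k=\eta_{k-1}\|u_k-y\|^2+2F(y)^T(m_k-y).$$

Hence $\limsup_kF(y)^T(m_k-y)\le0$ for every $y\in X$. By (2), every accumulation point of the bounded sequence $\{m_k\}$ is a solution, and (3) gives

$$\liminf_k\,(x^*)^T(m_k-x^*)\ge0.\tag{8}$$

*Step 2: the averages control the iterates.* Square (5), and use (4) together with $H_k(u_k)-H_k(x^*)=u_k-x^*+O(\gamma_k)$. We obtain

$$\|u_{k+1}-x^*\|^2\le(1-\alpha_k)\|u_k-x^*\|^2-2\alpha_k(x^*)^T(u_k-x^*)+o(\alpha_k).\tag{9}$$

Add $2(x^*)^T(m_{k+1}-x^*)$ to both sides. The affine term cancels again, and Lemma 1(a) gives

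$$\limsup_k\Big(\|u_k-x^*\|^2+2(x^*)^T(m_k-x^*)\Big)\le0.$$

Together with (8), this shows that $u_k\to x^*$. □

**Proposition 1** Let Assumptions 1 and 2 hold, and let $\{x_k\}$ be given by (1).

(a) If $\sum_k\gamma_k^2\sigma_k^2<\infty$ almost surely, then $x_k\to x^*$ almost surely.

(b) If Assumption 3 holds and $\gamma_k/\eta_k\to0$, then $\mathsf E[\|x_k-x^*\|^2]\to0$.

*Proof.* Put $v_k=\|x_k-u_k\|^2$ for $k\ge K$, so that $v_{k+1}\le\|H_k(x_k)-H_k(u_k)-\gamma_kw_k\|^2$. The cross term has conditional mean zero, and (4) gives

$$\mathsf E[v_{k+1}\mid\mathscr F_k]\le(1-\alpha_k)v_k+\gamma_k^2\sigma_k^2.$$

In case (a), Lemma 1(b) shows that $v_k\to0$ almost surely. In case (b), each $x_k$ is square integrable, since $x_0$ and the errors are and the maps in (1) are Lipschitz. As $\gamma_k^2\nu^2=o(\alpha_k)$, Lemma 1(a) shows that $\mathsf E[v_k]\to0$. Lemma 2 finishes both cases. □

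**Remark on the hypotheses:** Part (a) contains the convergence theorem in Proposition 1 of YNS. Their Assumption 1(c) is our summability condition, and their Assumptions 2(a)–(c) imply our 2(a)–(b). Their Assumption 2(e) reads

$$\frac{(\eta_{k-1}-\eta_k)^2}{\eta_k^2\alpha_k}\Big(1+\frac1{\alpha_k}\Big)\to0.$$

It gives $|\eta_k-\eta_{k-1}|=o(\eta_k\alpha_k)$, and hence our 2(c). Their Assumptions 2(d) and 2(f) are not needed. In particular, a nonincreasing sequence $\{\eta_k\}$ need not vary slowly. This parallels the continuous-time theorem of Cominetti, Peypouquet, and Sorin (2008).

**Remark on the tracking bound:** Proposition 1 of YNS also records the estimate from which their steplength rule is derived. We never use it, but it is quickly recovered. Let $y_k$ solve $\mathrm{VI}(X,F+\eta_k\mathbf I)$, with $\|y_k\|\le M$, and put

$$M_k\triangleq M^2(\eta_{k-1}-\eta_k)^2/\eta_k^2.\tag{10}$$

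Adding the inequalities that define $y_k$ and $y_{k-1}$ gives $(\eta_{k-1}y_{k-1}-\eta_ky_k)^T(y_k-y_{k-1})\ge0$, whence $\|y_k-y_{k-1}\|^2\le M_k$. By Young's inequality, $\|x_k-y_k\|^2\le(1+\alpha_k)\|x_k-y_{k-1}\|^2+(1+1/\alpha_k)M_k$. Their restriction $2\gamma_k(\eta_k+L)^2<\eta_k$ gives $q_k(\gamma_k)\le1-3\alpha_k/2$. Since $y_k=\Pi_X(H_k(y_k))$, inequality (4) now yields their estimate:

$$\mathsf E[\|x_{k+1}-y_k\|^2\mid\mathscr F_k]\le\Big(1-\frac{\alpha_k}2\Big)\|x_k-y_{k-1}\|^2+q_k(\gamma_k)M_k\Big(1+\frac1{\alpha_k}\Big)+\gamma_k^2\sigma_k^2.$$

### 2.2 The recursive steplength rule

Fix any constant $M\ge0$ and define $M_k$ by (10). For $t>0$, let

$$r_k(t)\triangleq M_kq_k(t)\Big(1+\frac1{\eta_kt}\Big)+\nu^2t^2=\frac{b_k}t-M_k+d_kt+f_kt^2.$$

We use the notation of YNS:

$$a_k=\frac{\eta_k}2,\qquad b_k=\frac{M_k}{\eta_k},\qquad d_k=M_k\Big(\frac{(\eta_k+L)^2}{\eta_k}-2\eta_k\Big),\qquad f_k=M_k(\eta_k+L)^2+\nu^2.$$

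The function $r_k$ is nonnegative and convex. Given $e_1>0$, the **regularized recursive steplength (RRSA) scheme** runs (1) with the steplengths $\gamma_k>0$, $k\ge1$, determined by

$$a_ke_k=r_k'(\gamma_k)=-\frac{b_k}{\gamma_k^2}+d_k+2f_k\gamma_k,\tag{11}$$

$$e_{k+1}=(1-a_k\gamma_k)e_k+r_k(\gamma_k).\tag{12}$$

Eliminating $e_k$ by means of (11) gives the rule as written in equations (12)–(13) of YNS. The equivalence of the two forms is their Proposition 2(a). When $M_k>0$, the derivative $r_k'$ increases from $-\infty$ to $\infty$, so (11) has exactly one positive root. When $M_k=0$ we assume, as YNS do, that a positive root exists.

By convexity, (11) says that $\gamma_k$ minimizes the right side of (12):

$$e_{k+1}\le(1-a_kt)e_k+r_k(t)\quad\text{for all }t>0.\tag{13}$$

This is the only optimality property needed for convergence. For completeness, we also prove Proposition 2(b) of YNS, indexed as in their proof.

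**Proposition 2** Let $0<t_k<\eta_k/(\eta_k+L)^2$, and set $\tilde e_1=e_1$ and $\tilde e_{k+1}=(1-a_kt_k)\tilde e_k+r_k(t_k)$. Then, for $k\ge1$,

$$\tilde e_{k+1}-e_{k+1}\ge\Big(\frac{b_k}{\gamma_k^2t_k}+f_k\Big)(t_k-\gamma_k)^2\ge0.$$

*Proof.* By (11) and (12),

$$\tilde e_{k+1}-e_{k+1}=(1-a_kt_k)(\tilde e_k-e_k)+\big[r_k(t_k)-r_k(\gamma_k)-r_k'(\gamma_k)(t_k-\gamma_k)\big].$$

The bracket equals the claimed lower bound. Since $a_kt_k<1$, the first term is nonnegative by induction. □

### 2.3 Convergence under the recursive rule

We now prove the main theorem. Its mean-square assertion is Proposition 4 of YNS.

**Proposition 3** Let Assumptions 1 and 3 hold, and let $\eta_k=k^{-b}$ for $k\ge1$, where $b\in(0,1/2)$. For any $\eta_0,\gamma_0,e_1>0$ and $M\ge0$, the RRSA iterates converge to $x^*$ in mean square and almost surely.

*Proof.* Since $\eta_k$ decreases for $k\ge1$, Proposition 1 reduces the claim to

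$$\gamma_k/\eta_k\to0,\qquad\sum_k\gamma_k^2<\infty,\qquad\sum_k\alpha_k=\infty.\tag{14}$$

*The steplengths are not too large.* Put $\theta=(2-b)/3$ and $t_k=k^{-\theta}$. Then $b<1/2<\theta$ and $\theta+b<1$. Since $k^2M_k\to M^2b^2$, both $b_k$ and $d_k$ are $O(t_k^3)$, while $\nu^2\le f_k=O(1)$. Hence $r_k(t_k)=O(t_k^2)$.

Let $s_k=k^{\theta-b}e_k^+$ and $\lambda_k=a_kt_k=\frac12k^{-\theta-b}$, and note that $1/k=o(\lambda_k)$. Taking $t=t_k$ in (13), we find a constant $C$ such that, for large $k$,

$$s_{k+1}\le\Big(1+\frac1k\Big)^{\theta-b}\big((1-\lambda_k)s_k+O(\lambda_k)\big)\le\Big(1-\frac{\lambda_k}2\Big)s_k+C\lambda_k\le\max\{s_k,2C\}.$$

Thus $s_k$ is bounded, which means that $a_ke_k^+=O(t_k)$. Whenever $\gamma_k\ge t_k$, equation (11) gives

$$2\nu^2\gamma_k\le a_ke_k^++b_k/t_k^2+|d_k|=O(t_k).$$

Therefore $\gamma_k=O(k^{-\theta})$, which proves the first two parts of (14).

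*The steplengths are not too small.* For large $k$ we have $a_k\gamma_k\le1$, so (12) and $r_k\ge0$ give $e_{k+1}\ge\min\{e_k,0\}$. Hence $\{e_k\}$ is bounded below. Dividing (11) by $\eta_k$ shows that

$$\frac{M_k}{\alpha_k^2}=\frac{d_k+2f_k\gamma_k}{\eta_k}-\frac{e_k}2$$

is bounded above. If $M>0$, then $\alpha_k$ is eventually at least a positive multiple of $1/k$, and $\sum_k\alpha_k=\infty$.

If $M=0$, then (11) and (12) give $e_k>0$ and $e_{k+1}=(1-\alpha_k/4)e_k$. Since $e_k=k^{b-\theta}s_k\to0$, we again have $\sum_k\alpha_k=\infty$. □

**Remark on the initial values:** The proof treats $e_k$ only as a sequence that generates steplengths. It does not require $e_1$ to bound the initial error, $M$ to bound the regularized solutions, or the early steplengths to lie in the range where the tracking bound is valid.
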